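# Search-Trajectory Optimization with Discontinuous Detection Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Foraker, Royset, and Kaminer proved that discretizations of a continuous time-and-space search model with smooth data are consistent approximations in the sense of Polak. We keep the searcher dynamics smooth and extend their theorem to arbitrary parameter distributions and to locally bounded detection rates that are only Lipschitz continuous in mean. Such rates may jump. The objective function need not be differentiable, and we use a Clarke-type optimality function that equals the original one for smooth data. With $N$ Euler steps, $M\ge N$ Monte Carlo nodes, and a smoothing radius $\varepsilon\to0$, almost sure consistency holds for all these models if and only if $M\varepsilon/\log M\to\infty$. We also treat planar search with range-dependent sensors of bounded variation, smoothly drifting targets with a smooth density, and sufficiently fast searchers with bounded acceleration. There, the objective function has a log-Lipschitz gradient, and a smoothed Euler–Simpson scheme approximates both at explicit rates.

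**Keywords** Search theory · Cookie-cutter sensors · Consistent approximations · Parameter-distributed optimal control · Smoothing

**Mathematics Subject Classification** 49M25 · 49J52 · 90B40 · 90C15

## 1 Introduction

We study the routing of searchers whose sensors have sharp edges. A camera on a patrol aircraft sees nothing outside its field of view, and a radar has a maximum range. The simplest model of this kind has a constant detection rate inside a disc and none outside. It is a finite-rate version of Koopman's definite-range law [3] and is commonly called a cookie-cutter sensor.

Foraker, Royset, and Kaminer [1] model search as an optimal control problem in which the target trajectories depend on a random parameter. They discretize time by Euler's method and a two-dimensional parameter space by Simpson's rule. Their main result [1, Theorem 4.2] states that the resulting nonlinear programs are consistent approximations in the sense of Polak [2]. Thus, accumulation points of global minimizers are global minimizers, and accumulation points of stationary points are stationary. With $N$ time steps and $M$ nodes on a square grid, the errors in the objective function and its gradient are $O(N^{-1}+M^{-2})$ [1, Proposition 4.6]. The analysis requires detection rates with Lipschitz derivatives in the searcher state and four derivatives in the target state.

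Later studies allow other quadrature rules [4], sampling from general distributions [5], and general ensembles of control-affine systems [6]. Rates of order $M^{-1/2}$ and limit theorems for regularized control-affine problems are found in [7, 8]. These studies assume at least continuity of the cost in the state, and their results on stationary points assume differentiability. We know of no consistency theorem for stationary search trajectories that covers a cookie-cutter sensor.

Two difficulties arise when the rate jumps. The objective function can fail to be differentiable, so the optimality function of [1] is undefined. Moreover, its discretization can be piecewise constant, with spurious local minimizers. We resolve both difficulties by smoothing the detection rate on a scale $\varepsilon$. Under the assumptions of [1] on the searcher dynamics, we obtain the following results.

1. Suppose that the detection rate is locally bounded and Lipschitz continuous in mean (Assumption 3.1). The parameter may have any distribution. If $M\ge N$, $\varepsilon\to0$, and $M\varepsilon/\log M\to\infty$, then Monte Carlo or stratified nodes give consistent approximations almost surely. The optimality function is of Clarke type and equals that of [1] for smooth data. For Monte Carlo nodes, the last condition is also necessary over this class of models (Theorem 4.1).

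2. Suppose, in addition, that the parameter has a bounded density on $[0,1]^d$, $d\ge2$, and that the rate has uniformly bounded variation in the parameter. With stratified nodes, the error in the objective function is then $O(N^{-1}+\varepsilon+M^{-(d+1)/(2d)}\sqrt{\log M})$ on bounded sets. In the worst case, no quadrature rule for the exact integrand has a better exponent of $M$ (Proposition 4.4).

3. Consider planar search with range-dependent sensors of bounded variation, targets that drift in smooth velocity fields, and sufficiently fast searchers with bounded acceleration (Assumption 4.2). The objective function then has a log-Lipschitz gradient, although the integrand is discontinuous. If the density and the velocity fields are $C^p$, $p\ge3$, the smoothed Euler–Simpson scheme has error $O(N^{-1}+M^{-p/(p+1)}\log M)$ in the objective function and $O(N^{-1}\log N+M^{-p/(2p+2)}\log M)$ in the gradient (Theorem 4.2).

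Our improvement is in the hypotheses. For data as smooth as in [1], we do not improve the rates given there.

Several tools are borrowed. The generalized derivatives are those of Clarke [9] and Goldstein [10]. Mollification of discontinuous objective functions is developed in [11], and smoothed sample averages of indicator functions in [12]. The condition on $M\varepsilon$ is familiar from kernel density estimation [13]. The exponent $(d+1)/(2d)$ comes from geometric discrepancy theory [14, 15], and our lower bound combines its Fourier method with Bakhvalov's bump functions [16]. The overlap estimate in Lemma 4.3 follows the pattern of Córdoba's $L_2$ argument [17].

Section 2 states the model, and Sect. 3 introduces the assumptions and the optimality function. Section 4 contains the discretization schemes and the consistency theorems. Section 5 concludes.

## 2 Model Formulation and Notation

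There are $K$ searchers and $L$ targets, and the horizon is $[0,1]$. We stack the searcher states $x^1,\dots,x^K$ in a vector $x\in\mathbb R^n$ that obeys

$$\dot x(t)=h(x(t),u(t)),\qquad x(0)=\xi. \tag{1}$$

The decision $\eta=(\xi,u)$ belongs to the Hilbert space $H_2:=\mathbb R^n\times L_2^m[0,1]$, with norm $\|\cdot\|$. The feasible set $\mathbf H_c$ consists of those $\eta$ with $u(t)\in U_c$ almost everywhere, where $U_c\subset\mathbb R^m$ is convex and compact. We write $x^\eta$ for the solution of (1).

Target $l$ follows a trajectory $y^l(\cdot;\alpha)$. The parameter $\alpha$ has distribution $\mathbb P$ on a measurable space $A$, and $\mathbb E$ denotes expectation over $\alpha$. Searcher $k$ detects target $l$ at rate $r^{k,l}(x^k,y^l)$. For a clock time $s\in[0,1]$ and a state $x$, the total rate is

$$r(\mathbf x,\alpha):=\sum_{k=1}^K\sum_{l=1}^L r^{k,l}\big(x^k,y^l(s;\alpha)\big),\qquad \mathbf x=(s,x).$$

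A *path* is a bounded Borel map $X:[0,1]\to[0,1]\times\mathbb R^n$. A *direction* is a bounded Borel map $e:[0,1]\to\mathbb R^n$, and $X+e$ shifts the state but not the clock. Including the clock lets us treat a time-sampled trajectory as another path. We define

$$z(X;\alpha):=\int_0^1 r(X(t),\alpha)\,dt,\qquad \Phi(X):=\mathbb E\exp(-z(X;\alpha)). \tag{2}$$

With $X^\eta(t):=(t,x^\eta(t))$, the problem of minimizing the probability that no detection occurs is

$$P:\quad \min_{\eta\in\mathbf H_c} f(\eta),\qquad f(\eta):=\Phi(X^\eta).$$

We use $|\cdot|$ for Euclidean norms and Lebesgue measure, $\|\cdot\|_1$ and $\|\cdot\|_2$ for Lebesgue norms, and $\|\cdot\|_\infty$ for the supremum norm.

## 3 Assumptions and Optimality Conditions

**Assumption 3.1**

(i) The function $h$ is continuously differentiable, and $h$, $h_x$, and $h_u$ are Lipschitz continuous on $\mathbb R^n\times U_c$.

(ii) The rate $r$ is nonnegative and jointly measurable. For every bounded $B\subset\mathbb R^n$, there is a $\Lambda\ge1$ such that, for all $\mathbf x,\mathbf x'\in[0,1]\times B$,

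$$\sup_{\alpha\in A}r(\mathbf x,\alpha)\le\Lambda,\qquad \mathbb E\,|r(\mathbf x,\alpha)-r(\mathbf x',\alpha)|\le\Lambda|\mathbf x-\mathbf x'|. \tag{3}$$

Every model that satisfies [1, Assumption 3.1] satisfies Assumption 3.1. Sharp-edged sensors are covered as well. Let each $r^{k,l}$ be constant on a bounded footprint with piecewise smooth boundary, carried rigidly by the searcher, and zero elsewhere. Let the target speeds and the densities of the target positions be uniformly bounded. The two rates in (3) then differ only if some target is within $O(|\mathbf x-\mathbf x'|)$ of the edge of a footprint, and this event has probability $O(|\mathbf x-\mathbf x'|)$.

Throughout, $S$ is a bounded subset of $\mathbf H_c$. We take $B$ to be a ball that contains the states generated by $S$ and the bounded perturbations of them used below. The letter $C$ denotes constants that may depend on $S$ and the data, but not on $\eta\in S$ or on the discretization and smoothing parameters.

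For $v=(v_\xi,v_u)\in H_2$, let $D_\eta v$ be the solution of

$$\dot e=h_x(x^\eta,u)\,e+h_u(x^\eta,u)\,v_u,\qquad e(0)=v_\xi. \tag{4}$$

The following estimates are standard consequences of the Gronwall and Cauchy–Schwarz inequalities; see [2, Section 5.6].

**Lemma 3.1** *Suppose that Assumption 3.1 holds. For $\eta,\eta'\in S$ and $v\in H_2$, the state $x^\eta$ and its time derivative are bounded by $C$, and*

$$\|x^{\eta'}-x^\eta\|_\infty\le C\|\eta'-\eta\|,\qquad \|x^{\eta'}-x^\eta-D_\eta(\eta'-\eta)\|_\infty\le C\|\eta'-\eta\|^2,$$

$$\|D_\eta v\|_\infty\le C\|v\|,\qquad \|D_{\eta'}v-D_\eta v\|_\infty\le C\|\eta'-\eta\|\,\|v\|.$$

By (3) and Fubini's theorem, paths with states in $B$ satisfy

$$|\Phi(X)-\Phi(X')|\le\Lambda\|X-X'\|_1. \tag{5}$$

Hence, $f$ is Lipschitz continuous on $S$. It need not be differentiable.

**Example 3.1** Let $\dot x=u\in[-1,1]$, let $\alpha$ be uniform on $[0,1/\beta]$ with $0<\beta\le1/2$, and let $r=1\{\alpha\le x\}$. Consider $\eta=(1,0)$. The control $u\equiv\tau>0$ exposes the targets in $[1,1+\tau]$ for a uniformly distributed time, and changes $f$ by $-\beta\tau\exp(-1)$. Similarly, $u\equiv-\tau$ changes $f$ by $\beta\tau(1-2\exp(-1))$. These changes do not sum to zero, so $f$ is not Gâteaux differentiable at $\eta$.

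We therefore use generalized derivatives. For $\delta>0$, let

$$\mathrm d_\delta\Phi(X;e):=\sup\left\{\frac{\Phi(X'+\tau e)-\Phi(X')}{\tau}:\ \|X'-X\|_\infty\le\delta,\ 0<\tau\le\delta\right\}.$$

The decreasing limit $\mathrm d_0\Phi:=\lim_{\delta\downarrow0}\mathrm d_\delta\Phi$ is Clarke's directional derivative. For $\delta\ge0$, we define

$$\theta^\delta(\eta):=\inf_{\eta'\in\mathbf H_c}\ \mathrm d_\delta\Phi\big(X^\eta;D_\eta(\eta'-\eta)\big)+\tfrac12\|\eta'-\eta\|^2,\qquad \theta:=\theta^0.$$

By (5), $\mathrm d_\delta\Phi(X^\eta;e)\ge\mathrm d_0\Phi(X^\eta;e)\ge-\Lambda\|e\|_1$. Thus, $\theta^\delta$ is finite and nonpositive, and the infimum may be restricted to $\|\eta'-\eta\|\le C$.

**Proposition 3.1** *Suppose that Assumption 3.1 holds.*

*(i) If $\eta_i\to\eta$ in $\mathbf H_c$ and $0\le\delta_i\to0$, then $\limsup_i\theta^{\delta_i}(\eta_i)\le\theta(\eta)$. In particular, $\theta$ is upper semicontinuous.*

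*(ii) If $\eta$ is a local minimizer of $P$, then $\theta(\eta)=0$.*

*(iii) Under the smoothness assumptions of [1], $\theta$ is the optimality function used there, that is,*

$$\theta(\eta)=\min_{\eta'\in\mathbf H_c}\ \langle\nabla f(\eta),\eta'-\eta\rangle+\tfrac12\|\eta'-\eta\|^2. \tag{6}$$

*Proof* (i) Fix $\eta'\in\mathbf H_c$ and $\delta\in(0,1]$. By Lemma 3.1, $X^{\eta_i}\to X^\eta$ and $e_i:=D_{\eta_i}(\eta'-\eta_i)\to e:=D_\eta(\eta'-\eta)$ uniformly. For large $i$, the definition and (5) give

$$\mathrm d_{\delta_i}\Phi(X^{\eta_i};e_i)\le\mathrm d_\delta\Phi(X^\eta;e_i)\le\mathrm d_\delta\Phi(X^\eta;e)+o(1).$$

Let $i\to\infty$, then let $\delta\downarrow0$, and finally take the infimum over $\eta'$.

(ii) With $e$ as above and $\tau>0$ small, Lemma 3.1 and (5) yield

$$0\le f(\eta+\tau(\eta'-\eta))-f(\eta)\le\Phi(X^\eta+\tau e)-\Phi(X^\eta)+O(\tau^2).$$

Hence, $\mathrm d_0\Phi(X^\eta;e)\ge0$ for every $\eta'$.

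(iii) Here, $A$ is compact and $\nabla_xr$ is jointly continuous. The mean value theorem gives

$$\mathrm d_0\Phi(X;e)=-\mathbb E\Big[\exp(-z(X;\alpha))\int_0^1\nabla_xr(X(t),\alpha)\cdot e(t)\,dt\Big].$$

For $X=X^\eta$ and $e=D_\eta v$, this equals $\langle\nabla f(\eta),v\rangle$. □

## 4 Discretization and Consistency

We first discretize time and smooth the rate, and then discretize the parameter space. The last subsection identifies a class of discontinuous models in which (6) remains valid.

### 4.1 Time Discretization

Let $N\in\mathcal N:=\{2,4,8,\dots\}$ and $T_j:=[j/N,(j+1)/N)$, with the last cell closed. Let $H_N\subset H_2$ consist of the pairs whose control is constant on each $T_j$, and let $\mathbf H_{c,N}:=\mathbf H_c\cap H_N$. The orthogonal projection $\Pi_N$ onto $H_N$ replaces a control by its cell averages. Since $U_c$ is convex, $\Pi_N$ maps $\mathbf H_c$ into $\mathbf H_{c,N}$.

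For $\eta\in\mathbf H_{c,N}$ and $v\in H_N$, with cell values $u_j$ and $v_j$, Euler's method and its linearization read

$$x_{j+1}=x_j+\tfrac1N h(x_j,u_j),\qquad e_{j+1}=e_j+\tfrac1N\big(h_x(x_j,u_j)e_j+h_u(x_j,u_j)v_j\big), \tag{7}$$

with $x_0=\xi$ and $e_0=v_\xi$. Let $X_N^\eta$ be the path equal to $(j/N,x_j)$ on $T_j$, and let $D_{N,\eta}v$ be the direction equal to $e_j$ on $T_j$.

**Lemma 4.1** *Suppose that Assumption 3.1 holds. For $\eta\in S\cap H_N$ and $v\in H_2$,*

$$\|X_N^\eta-X^\eta\|_\infty\le C/N,\qquad \|D_{N,\eta}\Pi_Nv-D_\eta v\|_2\le C\|v\|/N.$$

*Proof* The first bound is the classical one for Euler's method, because the control is constant on each cell. For the second, let $e=D_\eta v$. On $T_j$, the coefficients in (4) are within $C/N$ of those in (7), and $|e(t)-e(j/N)|\le\int_{T_j}|\dot e|$. The values $e(j/N)$ therefore satisfy (7), with input $\Pi_Nv$, up to residuals of size at most $CN^{-1}\int_{T_j}(\|v\|+|v_u|)\,dt$. These sum to at most $C\|v\|/N$, and the discrete Gronwall inequality gives $|e_j-e(j/N)|\le C\|v\|/N$. Finally, the $L_2$ distance from $e$ to the step function with values $e(j/N)$ is at most $\|\dot e\|_2/N\le C\|v\|/N$. □

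Fix a smooth radial probability density $\psi$ supported in the unit ball of $\mathbb R^n$. For $\varepsilon\in(0,1]$, let

$$r_\varepsilon((s,x),\alpha):=\int r((s,x+\varepsilon\zeta),\alpha)\,\psi(\zeta)\,d\zeta,$$

and define $z_\varepsilon$ and $\Phi_\varepsilon$ by (2) with $r_\varepsilon$ in place of $r$. The smoothed rate inherits (3), and

$$|\nabla_xr_\varepsilon|\le\frac C\varepsilon,\qquad |\nabla_x^2r_\varepsilon|\le\frac C{\varepsilon^2},\qquad \mathbb E|r_\varepsilon-r|\le C\varepsilon,\qquad \mathbb E|\nabla_xr_\varepsilon|\le C. \tag{8}$$

The last bound follows from (3) and the identity

$$\nabla_xr_\varepsilon((s,x),\alpha)=-\frac1\varepsilon\int\big[r((s,x+\varepsilon\zeta),\alpha)-r((s,x),\alpha)\big]\nabla\psi(\zeta)\,d\zeta.$$

The derivative of $\Phi_\varepsilon$ at $X$ in the direction $e$ is $\int_0^1q_\varepsilon(X)\cdot e\,dt$, where

$$q_\varepsilon(X)(t):=-\mathbb E\big[\exp(-z_\varepsilon(X;\alpha))\,\nabla_xr_\varepsilon(X(t),\alpha)\big],\qquad \|q_\varepsilon(X)\|_\infty\le C.$$

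We have smoothed inside the exponential, so $\Phi_\varepsilon$ is not defined as a mollification of $\Phi$. The next lemma controls its derivative nevertheless, because a smoothed sensor acts like the original sensor on a rapidly vibrating platform.

**Lemma 4.2** *Suppose that Assumption 3.1 holds. For every path $X$ and direction $e$,*

$$\int_0^1q_\varepsilon(X)\cdot e\,dt\le\mathrm d_\varepsilon\Phi(X;e).$$

*Proof* Divide $[0,1]$ into $J$ equal intervals. Let $\zeta_J$ be the random step function whose values on these intervals are independent with density $\psi$. For a fixed path $Y$ and a fixed $\alpha$, the number $z(Y+\varepsilon\zeta_J;\alpha)$ is a sum of $J$ independent terms of size $O(1/J)$. Its mean is $z_\varepsilon(Y;\alpha)$, and its variance is $O(1/J)$, uniformly in $\alpha$. Hence, the expectation of $\Phi(Y+\varepsilon\zeta_J)$ over $\zeta_J$ tends to $\Phi_\varepsilon(Y)$ as $J\to\infty$.

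For $0<\tau\le\varepsilon$, every realization satisfies

$$\Phi(X+\varepsilon\zeta_J+\tau e)-\Phi(X+\varepsilon\zeta_J)\le\tau\,\mathrm d_\varepsilon\Phi(X;e).$$

Taking expectations and letting $J\to\infty$, we obtain $\Phi_\varepsilon(X+\tau e)-\Phi_\varepsilon(X)\le\tau\,\mathrm d_\varepsilon\Phi(X;e)$. Divide by $\tau$ and let $\tau\downarrow0$. □

The time-discretized objective function is $f_N(\eta):=\Phi_\varepsilon(X_N^\eta)$, where we suppress the dependence on $\varepsilon$. Its gradient $\nabla f_N(\eta)\in H_N$ satisfies

$$\langle\nabla f_N(\eta),v\rangle=\int_0^1q_\varepsilon(X_N^\eta)\cdot D_{N,\eta}\Pi_Nv\,dt,\qquad v\in H_2. \tag{9}$$

**Proposition 4.1** *Suppose that Assumption 3.1 holds. For $\eta\in S\cap H_N$, $v\in H_2$, and $\delta=\varepsilon+C/N$,*

$$|f_N(\eta)-f(\eta)|\le C(N^{-1}+\varepsilon),\qquad \langle\nabla f_N(\eta),v\rangle\le\mathrm d_\delta\Phi(X^\eta;D_\eta v)+C\|v\|/N.$$

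*Proof* The first bound follows from (5), (8), and Lemma 4.1. By Lemma 4.1, we may replace $D_{N,\eta}\Pi_Nv$ by $D_\eta v$ in (9) at a cost of $C\|v\|/N$. By Lemma 4.2, the resulting integral is at most $\mathrm d_\varepsilon\Phi(X_N^\eta;D_\eta v)$, which is at most $\mathrm d_\delta\Phi(X^\eta;D_\eta v)$. □

### 4.2 Time and Parameter Discretization

Given a rule $I_M(F):=\sum_{i=1}^Mw_iF(\alpha_i)$, we consider the nonlinear program

$$P_{NM}:\quad\min_{\eta\in\mathbf H_{c,N}}f_{NM}(\eta),\qquad f_{NM}(\eta):=\sum_{i=1}^Mw_i\exp\Big(-\frac1N\sum_{j=0}^{N-1}r_\varepsilon\big((j/N,x_j),\alpha_i\big)\Big).$$

Since $f_{NM}$ is continuously differentiable and $\mathbf H_{c,N}$ is convex,

$$\theta_{NM}(\eta):=\min_{\eta'\in\mathbf H_{c,N}}\langle\nabla f_{NM}(\eta),\eta'-\eta\rangle+\tfrace12\|\eta'-\eta\|^2$$

is an optimality function for $P_{NM}$. Let $\mathcal E(F):=I_M(F)-\mathbb EF$. With suprema over $\eta\in S\cap H_N$ and $t\in[0,1]$, we define

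$$E_0:=\sup\big|\mathcal E\big(\exp(-z_\varepsilon(X_N^\eta;\cdot))\big)\big|,\qquad E_1:=\sup\big|\mathcal E\big(\exp(-z_\varepsilon(X_N^\eta;\cdot))\nabla_xr_\varepsilon(X_N^\eta(t),\cdot)\big)\big|.$$

By (9) and its analog for $f_{NM}$,

$$|f_{NM}(\eta)-f_N(\eta)|\le E_0,\qquad\|\nabla f_{NM}(\eta)-\nabla f_N(\eta)\|\le CE_1. \tag{10}$$

In statements about limits, $M$, $\varepsilon$, and the rule are functions of $N$.

**Proposition 4.2** *Suppose that Assumption 3.1 holds. For $\eta\in S\cap H_N$ and $\delta=\varepsilon+C/N$,*

$$|f_{NM}(\eta)-f(\eta)|\le C(N^{-1}+\varepsilon)+E_0,\qquad\theta_{NM}(\eta)\le\theta^\delta(\eta)+C(N^{-1}+E_1).$$

*If $\varepsilon\to0$, and $E_0,E_1\to0$ for every bounded $S$, then the pairs $(P_{NM},\theta_{NM})$ are consistent approximations for $(P,\theta)$.*

*Proof* The first bound follows from Proposition 4.1 and (10). For the second, take $\eta'\in\mathbf H_c$ such that $v:=\eta'-\eta$ has norm at most $C$. The point $\Pi_N\eta'=\eta+\Pi_Nv$ is feasible, $\|\Pi_Nv\|\le\|v\|$, and $\nabla f_{NM}(\eta)\in H_N$. Therefore,

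$$\theta_{NM}(\eta)\le\langle\nabla f_{NM}(\eta),v\rangle+\tfrac12\|v\|^2\le\mathrm d_\delta\Phi(X^\eta;D_\eta v)+\tfrac12\|v\|^2+C(N^{-1}+E_1).$$

Now take the infimum over $\eta'$.

Epiconvergence follows from the first bound, since $f$ is continuous, $\mathbf H_c$ is closed, and $\Pi_N\eta\to\eta$ for all $\eta$. The condition on the optimality functions follows from the second bound and Proposition 3.1(i). □

We next bound $E_0$ and $E_1$ for random nodes.

**Assumption 4.1** The nodes $\alpha_1,\dots,\alpha_M$ are independent, with distributions $\mathbb P_1,\dots,\mathbb P_M$. The weights are deterministic and satisfy $\sum_iw_i\mathbb P_i=\mathbb P$ and $0\le w_i\le\kappa/M$, where $\kappa$ does not depend on $M$.

We write

$$V(F):=\sum_{i=1}^Mw_i\operatorname{Var}_{\mathbb P_i}(F),\qquad V_M:=\sup_{\mathbf x\in[0,1]\times B}V(r(\mathbf x,\cdot)).$$

In all cases, $V_M\le\Lambda^2$. *Monte Carlo nodes* have $\mathbb P_i=\mathbb P$ and $w_i=1/M$.

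*Stratified nodes* are available when $A=[0,1]^d$, $\mathbb P$ has a bounded density, and $M$ is a $d$th power. We divide $A$ into $M$ equal cubes $Q_i$ and take $w_i=\mathbb P(Q_i)$ and $\mathbb P_i=\mathbb P(\cdot\mid Q_i)$, ignoring null cubes. Suppose that the total variation of $r(\mathbf x,\cdot)$ on $A$ is bounded uniformly for $\mathbf x$ in bounded sets. With $\bar r_i$ the Lebesgue average of $r(\mathbf x,\cdot)$ over $Q_i$, the Poincaré inequality gives

$$V(r(\mathbf x,\cdot))\le C\sum_i\int_{Q_i}|r(\mathbf x,\alpha)-\bar r_i|\,d\alpha\le CM^{-1/d}. \tag{11}$$

**Proposition 4.3** *Suppose that Assumptions 3.1 and 4.1 hold, $M\ge N$, and $1/M\le\varepsilon\le1$. With probability at least $1-M^{-2}$,*

$$E_0\le C\Big(\sqrt{\frac{V_M\log M}{M}}+\frac{\log M}{M}\Big),\qquad E_1\le C\Big(\sqrt{\frac{\log M}{M\varepsilon}}+\frac{\log M}{M\varepsilon}\Big).$$

*Proof* We reduce the supremum over trajectories to suprema over a few of their points. Let $g:=1-r_\varepsilon/\Lambda\in[0,1]$ and $\pi_J:=\exp(-\Lambda)\Lambda^J/J!$. The exponential series gives

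$$\exp(-z_\varepsilon(X;\alpha))=\sum_{J=0}^\infty\pi_J\int_{[0,1]^J}\prod_{j=1}^Jg(X(t_j),\alpha)\,dt_1\cdots dt_J. \tag{12}$$

It therefore suffices to bound $\mathcal E$ on the functions

$$F=\prod_{j=1}^Jg(\mathbf x_j,\cdot),\qquad G=F\,\partial r_\varepsilon(\mathbf x_0,\cdot).$$

Here, $\partial$ is one of the $n$ partial derivatives in $x$, and each $\mathbf x_j$ has a grid time and a state in a fixed bounded set.

The functional $V^{1/2}$ is a seminorm, so $V(g(\mathbf x,\cdot))\le V_M$. Moreover,

$$|F(\alpha)-F(\alpha')|\le\sum_{j=1}^J|g(\mathbf x_j,\alpha)-g(\mathbf x_j,\alpha')|.$$

Expressing variances through two independent copies, we obtain $V(F)\le J^2V_M$. We also have $|F|\le1$. By (8), $|G|\le C/\varepsilon$ and $V(G)\le\mathbb EG^2\le C/\varepsilon$.

By Bernstein's inequality, any fixed bounded function $Z$ satisfies

$$|\mathcal E(Z)|\le C\Big(\sqrt{V(Z)\tau/M}+\|Z\|_\infty\,\tau/M\Big)$$

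with probability at least $1-2\exp(-\tau)$. Choose a net of mesh $\varepsilon^2/M$ for the states. Its product with the time grid has at most $M^C$ points. Apply the inequality to all $F$ and $G$ built from these points, with $\tau=C'(J+1)\log M$. For a sufficiently large constant $C'$, the probability of any failure, summed over all $J\ge0$, is at most $M^{-2}$.

By (8), moving the states to the net changes $F$ and $G$ by at most $C(J+1)/M$, uniformly in $\alpha$. Outside the failure event, every $F$ and $G$ therefore satisfies the bound claimed for $E_0$ and $E_1$, respectively, multiplied by $(J+1)^{3/2}$. The result follows from (12), since $\sum_J\pi_J(J+1)^{3/2}<\infty$. □

We can now state the main result.

**Theorem 4.1** *Let $M\ge N$, $\varepsilon\in(0,1]$, and $\varepsilon\to0$ as $N\to\infty$.*

*(i) Suppose that Assumptions 3.1 and 4.1 hold and that $M\varepsilon/\log M\to\infty$. Then, almost surely, the pairs $(P_{NM},\theta_{NM})$ are consistent approximations for $(P,\theta)$. For each bounded $S$, almost surely, for all large $N$ and all $\eta\in S\cap H_N$,*

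$$|f_{NM}(\eta)-f(\eta)|\le C\Big(\frac1N+\varepsilon+\sqrt{\frac{V_M\log M}{M}}\Big),$$

$$\theta_{NM}(\eta)\le\theta^{\varepsilon+C/N}(\eta)+C\Big(\frac1N+\sqrt{\frac{\log M}{M\varepsilon}}\Big).$$

*(ii) Suppose that $M\varepsilon/\log M$ does not tend to infinity. Then, there is a model satisfying Assumption 3.1 for which Monte Carlo nodes almost surely fail to give consistent approximations. Specifically, along a subsequence, some local minimizers of $P_{NM}$ converge to a point $\eta$ with $\theta(\eta)<0$.*

*(iii) If $M\varepsilon\to0$, or if the rate is not smoothed at all, there is such a model in which this failure occurs for every choice of nodes and weights.*

*Proof* (i) Apply Proposition 4.3 and the Borel–Cantelli lemma to the sets $S=\{\eta\in\mathbf H_c:\|\eta\|\le i\}$, $i=1,2,\dots$, and then use Proposition 4.2. The terms $\log M/M$ and $\log M/(M\varepsilon)$ are absorbed by the others for large $N$.

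For (ii) and (iii), we use Example 3.1 with $\eta=(1,0)$. Let $X'$ be close to $X^\eta$, and add a small constant $\tau>0$ to its state. This does not decrease $z\in[0,1]$ for any $\alpha$, and it increases $\mathbb Ez$ by $\beta\tau$. Thus, $\Phi$ decreases by at least $\beta\tau\exp(-1)$, and a small increase of $\xi$ shows that $\theta(\eta)<0$.

On the other hand, suppose that $\xi_N$ is farther than $\varepsilon$ from every node. Then, $f_{NM}$ is constant near $\eta_N:=(\xi_N,0)$, so $\eta_N$ is a local minimizer and $\theta_{NM}(\eta_N)=0$. It remains to find such points with $\xi_N\to1$. In (iii), they exist because the excluded set has length at most $2M\varepsilon\to0$. The same argument applies with $\varepsilon=0$.

In (ii), pass to a subsequence on which $M\varepsilon\le C_0\log M$, with $C_0\ge1$, and take $\beta=1/(16C_0)$. Place $\lceil\sqrt M\rceil$ adjacent intervals of length $3\varepsilon$ immediately to the right of $1$. Their total length tends to zero. For large $N$, each interval contains no node with probability

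$$(1-3\beta\varepsilon)^M\ge\exp(-4\beta M\varepsilon)\ge M^{-1/4}.$$

These events are pairwise negatively correlated, since $1-6\beta\varepsilon\le(1-3\beta\varepsilon)^2$. The number of empty intervals thus has mean at least $M^{1/4}$ and variance at most its mean. By Chebyshev's inequality, it vanishes with probability at most $M^{-1/4}$, which is summable over $\mathcal N$. Almost surely, for all large $N$ in the subsequence, we can take $\xi_N$ to be the midpoint of an empty interval. □

For example, $\varepsilon=1/N$ and $M=N^2$ give consistency and an error of order $N^{-1}\sqrt{\log N}$ for every model satisfying Assumption 3.1. When (11) holds and $d\ge2$, stratified nodes give the same order with $M$ of order $N^{2d/(d+1)}$. The corresponding quadrature exponent is optimal.

**Proposition 4.4** *Let $d\ge2$. There are a model satisfying Assumption 3.1 and the hypotheses of (11), a bounded set $S$, and a constant $c>0$ such that every rule with $M$ nodes in $A$ and real weights satisfies*

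$$E:=\sup_{\eta\in S}\big|I_M\big(\exp(-z(X^\eta;\cdot))\big)-f(\eta)\big|\ge cM^{-(d+1)/(2d)}.$$

*Proof* Let $\alpha$ be uniform on $[0,1]^d$, $h=0$, $x=(\omega,b)\in\mathbb R^{d+1}$, and

$$r=\min\{1,|\omega|\}\,1\{\omega\cdot\alpha\le b\}.$$

This rate has uniformly bounded variation in $\alpha$. It satisfies (3) because $\omega\cdot\alpha$ has density at most $C/|\omega|$. Let $S$ be given by $|\omega|=1$ and $|b|\le d$.

Put $\nu:=\sum_iw_i\delta_{\alpha_i}-\mathbb P$. The choice $b=-d$ gives $|\nu(A)|\le E$. It follows that $|\nu\{\omega\cdot\alpha\le b\}|\le2E/(1-\exp(-1))\le4E$. After changing one weight, we have $\nu(A)=0$ and the bound $5E$. For each unit vector $\omega$, the function $b\mapsto\nu\{\omega\cdot\alpha\le b\}$ is then supported in $[-d,d]$ and has Fourier transform $\hat\nu(\tau\omega)/(\mathrm i\tau)$. Plancherel's theorem and integration over $\omega$ give

$$\int_{\mathbb R^d}|\hat\nu(\zeta)|^2|\zeta|^{-d-1}\,d\zeta\le CE^2.$$

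Divide $A$ into $J^d$ equal cubes, where $2M\le J^d\le CM$. At least half of them have no node in their interior. Let $\varphi$ be the sum of rescaled copies of a fixed nonnegative smooth bump, one inside each such cube. Then, $|\int\varphi\,d\nu|\ge1/C$. Also, $\|\varphi\|_2\le C$, and the derivatives of order $d+1$ have $L_2$ norm at most $CJ^{d+1}$. The Cauchy–Schwarz inequality gives $\int|\hat\varphi|^2|\zeta|^{d+1}d\zeta\le CJ^{d+1}$. A second application yields $1/C\le CEJ^{(d+1)/2}$. □

### 4.3 Searchers That Outrun the Targets

The kink in Example 3.1 arises because the edge of the footprint rests on the same targets for a positive time. We now show that fast motion removes it. Let $c^k\in\mathbb R^2$, the first two coordinates of $x^k$, be the position of searcher $k$.

**Assumption 4.2** There are an integer $p\ge3$ and numbers $\gamma>0$ and $0<R_0\le R_1$ such that, for all $k$ and $l$:

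(i) $A=[0,1]^2$, and $\mathbb P$ has a density $\phi\in C^p(\mathbb R^2)$ supported in $A$.

(ii) The trajectory $y^l(\cdot;\alpha)$ solves $\dot y=b^l(t,y)$, $y(0)=\alpha+y_0^l$, where $y_0^l\in\mathbb R^2$ is fixed. The field $b^l$ and its derivatives up to order $p$ are continuous and bounded on $[0,1]\times\mathbb R^2$.

(iii) $r^{k,l}(x^k,y)=\rho^{k,l}(c^k-y)\ge0$, where $\rho^{k,l}(y)=\int1\{|y|\le R\}\,d\mu^{k,l}(R)$ for a finite signed measure $\mu^{k,l}$ on $[R_0,R_1]$.

(iv) The velocity $\dot c^k$ in (1) is a function of the state alone, and at every state

$$|\dot c^k|\ge\sup|b^l|+R_1\sup\|b^l_y\|+\gamma.$$

Part (iii) allows any left-continuous function of range that has bounded variation, is constant up to $R_0$, and vanishes beyond $R_1$. A point mass gives the cookie-cutter sensor. Part (iv) covers sufficiently fast constant-speed vehicles steered by their turn rate.

The maps $y^l(t;\cdot)$ are diffeomorphisms of $\mathbb R^2$, and they and their inverses have uniformly bounded derivatives of orders one to $p$. An annulus of width $\delta$ and bounded radius therefore has a preimage of area $O(\delta)$. In particular, Assumption 3.1(ii) holds.

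Given $\eta\in S$, we measure proximity to the sensor edges by

$$\Gamma_t^\delta(\alpha):=\frac1\delta\sum_{k,l}\int1\Big\{\big||c^k(t)-y^l(t;\alpha)|-R\big|\le\delta\Big\}\,d|\mu^{k,l}|(R).$$

For $\delta$ in a bounded range, $\int_{\mathbb R^2}\Gamma_t^\delta\,d\alpha\le C$. We write $\lambda(\delta):=\log(2+1/\delta)$.

**Lemma 4.3** *Suppose that Assumptions 3.1(i) and 4.2 hold. For $\eta\in S$, $a\in L_2[0,1]$, and $\delta>0$ in a bounded range,*

$$\int_{\mathbb R^2}\Big(\int_0^1a(t)\Gamma_t^\delta(\alpha)\,dt\Big)^2d\alpha\le C\lambda(\delta)\|a\|_2^2.$$

*Proof* The bound is immediate if $\delta$ is bounded away from zero, so let $\delta$ be small. By Minkowski's inequality, it suffices to treat one pair $(k,l)$, one radius $R$, and a function $a$ supported in an interval of fixed small length $\tau_0$. We drop the indices and put

$$A_t:=\big\{\alpha:\big||c(t)-y(t;\alpha)|-R\big|\le\delta\big\}.$$

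We claim that

$$|A_t\cap A_s|\le\frac{C\delta^2}{\delta+|t-s|},\qquad|t-s|\le\tau_0. \tag{13}$$

Expanding the square and using $2|a(t)a(s)|\le a(t)^2+a(s)^2$ then proves the lemma.

If $|t-s|\le\delta$, then (13) follows from $|A_t|\le C\delta$. Otherwise, parametrize $A_t$ by

$$y(t;\alpha)=c(t)+\varrho\,\omega(\vartheta),\qquad\omega(\vartheta)=(\cos\vartheta,\sin\vartheta),\qquad|\varrho-R|\le\delta.$$

The Jacobian of this parametrization is bounded. Fix $\varrho$, and define $Y(\vartheta)$ by $y(s;\alpha)-c(s)=\varrho\omega+(s-t)Y$. Then, $Y$ is bounded in $C^2$. The velocity $\dot c$ is Lipschitz in time by (iv), and $b$ and $b_y$ are Lipschitz. Hence,

$$Y=Y_0+O(|s-t|)\ \text{ in }C^1,\qquad Y_0:=b(t,c(t)+\varrho\omega)-\dot c(t).$$

Consider

$$g(\vartheta):=\frac{|y(s;\alpha)-c(s)|^2-\varrho^2}{2\varrho(s-t)}=\omega\cdot Y+\frac{s-t}{2\varrho}|Y|^2.$$

This function is bounded in $C^2$. Up to errors $O(\tau_0)$, we have $g=\omega\cdot Y_0$ and $g'=\omega'\cdot Y_0+\varrho\,\omega\cdot b_y\omega'$. The vectors $\omega$ and $\omega'$ are orthonormal. For small $\delta$ and $\tau_0$, part (iv) therefore gives

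$$|g|+|g'|\ge|Y_0|-\varrho\|b_y\|-C\tau_0\ge\gamma/2.$$

Cut the circle into a bounded number of arcs on which $g$ and $g'$ vary by less than $\gamma/8$. On each arc, either $|g|\ge\gamma/8$ throughout or $|g'|\ge\gamma/8$ throughout. Thus, $|\{\vartheta:|g(\vartheta)|\le\sigma\}|\le C\sigma$ for all $\sigma>0$. On $A_t\cap A_s$, we have $|g|\le C\delta/|t-s|$. Integration over $\varrho$ gives (13). □

**Lemma 4.4** *Suppose that Assumptions 3.1(i) and 4.2 hold. Let $X=X^\eta$ with $\eta\in S$, let $0<\varepsilon\le\delta\le1$, and let $X'$ be any path with $\|X'-X\|_\infty\le\delta$. Then,*

*(i) $\|q_\varepsilon(X')-q_\delta(X)\|_2\le C\delta\lambda(\delta)$, and*

*(ii) $|\Phi_\varepsilon(X)-\Phi(X)|\le C\varepsilon^2\lambda(\varepsilon)$.*

*Proof* Smoothing in $x$ replaces each $\rho=\rho^{k,l}$ by its mollification $\rho_\varepsilon$ with the two-dimensional marginal $\psi_2$ of $\psi$. Let $s'(t)$ be the clock in $X'(t)$ and $c'(t)$ the position of searcher $k$. For the pair $(k,l)$, put

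$$\chi_t(\alpha):=c(t)-y(t;\alpha),\qquad\chi_t'(\alpha):=c'(t)-y(s'(t);\alpha).$$

These maps are uniformly bi-Lipschitz, and $|\chi_t-\chi_t'|\le C\delta$. We write $\Gamma_t$ and $\Gamma_t^+$ for $\Gamma_t^{C_1\delta}$ and $\Gamma_t^{C_2\delta}$, where first $C_1$ and then $C_2$ are chosen sufficiently large. A bar denotes integration over $t$. Note that $\Gamma_t\le C\Gamma_t^+$.

The mollified indicator of a disc is locally constant away from a neighborhood of its edge. Therefore,

$$|\rho_\varepsilon(\chi_t')-\rho_\delta(\chi_t)|\le C\delta\,\Gamma_t,\qquad|\nabla\rho_\delta(\chi_t)|\le C\,\Gamma_t. \tag{14}$$

Let $W:=\phi\exp(-z_\delta(X;\cdot))$ and $W':=\phi\exp(-z_\varepsilon(X';\cdot))$. Both vanish outside $A$, and (14) gives

$$|W'-W|\le C\delta\,\bar\Gamma,\qquad|W|+|\nabla W|\le C(1+\bar\Gamma). \tag{15}$$

(i) Up to sign, the contribution of $(k,l)$ to $q_\varepsilon(X')(t)-q_\delta(X)(t)$ is

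$$\int(W'-W)\nabla\rho_\varepsilon(\chi_t')\,d\alpha+\int W\big(\nabla\rho_\varepsilon(\chi_t')-\nabla\rho_\delta(\chi_t)\big)\,d\alpha. \tag{16}$$

For the first term, let $\nu$ be the measure with density $|\nabla\rho_\varepsilon(\chi_t')|$, and let $Q(\beta)$ be the disc with center $\beta$ and radius $\delta$. The function $|\nabla\rho_\varepsilon|$ is bounded by the mixture, with respect to $|\mu^{k,l}|$, of the mollified arc-length measures on circles of radius $R$. Each of these assigns mass at most $C\delta$ to $\chi_t'(Q(\beta))$. That mass is zero unless $\chi_t(\beta)$ is within $C\delta$ of the circle. Hence,

$$\nu(Q(\beta))\le C\delta^2\,\Gamma_t^+(\beta).$$

Also, $\bar\Gamma\le C\bar\Gamma^+(\beta)$ on $Q(\beta)$. By (15) and Fubini's theorem, the first term in (16) is at most

$$C\delta\int\bar\Gamma\,d\nu=\frac{C\delta}{\pi\delta^2}\int\!\!\int_{Q(\beta)}\bar\Gamma\,d\nu\,d\beta\le C\delta\int\bar\Gamma^+\Gamma_t^+\,d\beta.$$

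For the second term, let $G_s$ be the inverse transpose of the Jacobian matrix of $y(s;\cdot)$. Then, $\nabla\rho_\varepsilon(\chi_t')=-G_{s'(t)}\nabla_\alpha[\rho_\varepsilon(\chi_t')]$. Integration by parts, with the divergence taken row by row, gives

$$\int W\,\nabla\rho_\varepsilon(\chi_t')\,d\alpha=\int\operatorname{div}(WG_{s'(t)})\,\rho_\varepsilon(\chi_t')\,d\alpha.$$

The same identity holds for $\rho_\delta(\chi_t)$ with $G_t$. The matrices $G_s$ and their first derivatives in $\alpha$ are bounded and Lipschitz in $s$. By (14) and (15), the second term in (16) is at most $C\delta\int_A(1+\bar\Gamma)(1+\Gamma_t)\,d\alpha$.

Summing over $(k,l)$, we obtain

$$|q_\varepsilon(X')(t)-q_\delta(X)(t)|\le C\delta\Big(1+\int\bar\Gamma^+\Gamma_t^+\,d\alpha\Big).$$

Multiply by any $a\ge0$ with $\|a\|_2=1$ and integrate over $t$. The Cauchy–Schwarz inequality in $\alpha$ and Lemma 4.3, applied to $a$ and to the constant function $1$, bound the result by $C\delta\lambda(\delta)$. This proves (i).

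(ii) Take $\delta=\varepsilon$, and evaluate $z$ and $z_\varepsilon$ at $X$. As in (14), $|z_\varepsilon-z|\le C\varepsilon\bar\Gamma$. Taylor's formula and Lemma 4.3 give

$$\Big|\Phi(X)-\Phi_\varepsilon(X)-\int W(z_\varepsilon-z)\,d\alpha\Big|\le C\int(z_\varepsilon-z)^2\,d\alpha\le C\varepsilon^2\lambda(\varepsilon).$$

Since $\psi_2$ has mean zero, $\rho_\varepsilon-\rho=\operatorname{div}Z$ in the sense of distributions, where

$$Z(y):=\varepsilon\int_0^1\!\!\int\zeta\,\big[\rho(y+\sigma\varepsilon\zeta)-\rho(y)\big]\psi_2(\zeta)\,d\zeta\,d\sigma.$$

This field satisfies $|Z(\chi_t)|\le C\varepsilon^2\Gamma_t$. Changing variables by $\chi_t$, integrating by parts, and using (15), we find

$$\Big|\int W\,(\rho_\varepsilon-\rho)(\chi_t)\,d\alpha\Big|\le C\varepsilon^2\int(1+\bar\Gamma)\Gamma_t\,d\alpha.$$

Sum over $(k,l)$, integrate over $t$, and apply Lemma 4.3 again. □

**Proposition 4.5** *Suppose that Assumptions 3.1(i) and 4.2 hold. Then, $f$ is Fréchet differentiable relative to $\mathbf H_c$, the function $\theta$ is given by (6), and, for distinct $\eta,\eta'\in S$,*

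$$\|\nabla f(\eta')-\nabla f(\eta)\|\le C\|\eta'-\eta\|\,\lambda(\|\eta'-\eta\|).$$

*Proof* Let $X=X^\eta$. By Lemma 4.4(i), $q_\varepsilon(X)$ converges in $L_2$ as $\varepsilon\downarrow0$. The limit $q(X)$ is bounded by $C$, and

$$\|q_\varepsilon(X')-q(X)\|_2\le C\delta\lambda(\delta)\quad\text{if }\varepsilon\le\delta\text{ and }\|X'-X\|_\infty\le\delta. \tag{17}$$

By boundedness, (17) extends from $\delta\le1$ to any bounded range of $\delta$. Suppose that $X'$ and $X'+\tau e$ are within $\delta$ of $X$. Integrating the derivative of $\Phi_\varepsilon$ along the segment between them and letting $\varepsilon\downarrow0$ gives

$$\Big|\Phi(X'+\tau e)-\Phi(X')-\tau\int_0^1q(X)\cdot e\,dt\Big|\le C\tau\delta\lambda(\delta)\|e\|_2.$$

Thus, $\mathrm d_0\Phi(X;e)=\int_0^1q(X)\cdot e\,dt$. Together with Lemma 3.1, the same inequality shows that $f$ is differentiable, with

$$\langle\nabla f(\eta),v\rangle=\int_0^1q(X^\eta)\cdot D_\eta v\,dt. \tag{18}$$

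This proves (6). For the last claim, take $X'=X^{\eta'}$ and $\delta=C\|\eta'-\eta\|$ in (17), let $\varepsilon\downarrow0$, and use (18) and Lemma 3.1. □

We now return to the quadrature rule of [1]. Let $M=M_1^2$, with $M_1\ge3$ odd. Let $I_M(F)$ be the composite Simpson's rule on $A$ with mesh $\Delta:=1/(M_1-1)$, applied to $F\phi$.

**Theorem 4.2** *Suppose that Assumptions 3.1(i) and 4.2 hold and that $I_M$ is Simpson's rule. For all $N\in\mathcal N$, $\varepsilon\in(0,1]$, and $\eta\in S\cap H_N$,*

$$|f_{NM}(\eta)-f(\eta)|\le C\big(N^{-1}+\varepsilon^2\lambda(\varepsilon)+\varepsilon(\Delta/\varepsilon)^p\big),$$

$$\|\nabla f_{NM}(\eta)-\nabla f(\eta)\|\le C\big(N^{-1}\log N+\varepsilon\lambda(\varepsilon)+(\Delta/\varepsilon)^p\big).$$

*If $\varepsilon\to0$ and $\Delta/\varepsilon\to0$, then the pairs $(P_{NM},\theta_{NM})$ are consistent approximations for $(P,\theta)$, with $\theta$ as in (6). For $\varepsilon=\Delta^{p/(p+1)}$, the two errors are, respectively,*

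$$O\big(N^{-1}+M^{-p/(p+1)}\log M\big)\qquad\text{and}\qquad O\big(N^{-1}\log N+M^{-p/(2p+2)}\log M\big).$$

*Proof* Let $F\in C^p(\mathbb R^2)$ be supported in $A$. On such functions, Simpson's rule is a convex combination of four shifted rectangle rules of mesh $2\Delta$. By Poisson summation, its error is at most

$$\sum_{j\in\mathbb Z^2\setminus\{0\}}|\hat F(\pi j/\Delta)|\le C\Delta^p\|\nabla^pF\|_1,$$

where we use that $\sum_{j\ne0}|j|^{-p}<\infty$ for $p\ge3$.

Each $\rho^{k,l}$ is bounded and has bounded variation on $\mathbb R^2$. Hence, for $1\le i\le p+1$,

$$\|\nabla^i\rho_\varepsilon\|_\infty\le C\varepsilon^{-i},\qquad\|\nabla^i\rho_\varepsilon\|_1\le C\varepsilon^{1-i}.$$

Apply the product and chain rules to $\phi\exp(-z_\varepsilon)$ and $\phi\exp(-z_\varepsilon)\nabla_xr_\varepsilon$. In each term that contains a derivative of some $\rho_\varepsilon$, estimate one such factor in $L_1$ and all other factors in $L_\infty$. The $p$th derivatives in $\alpha$ of the two functions then have $L_1$ norms at most $C\varepsilon^{1-p}$ and $C\varepsilon^{-p}$. Consequently,

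$$E_0\le C\varepsilon(\Delta/\varepsilon)^p,\qquad E_1\le C(\Delta/\varepsilon)^p.$$

Since $\Phi_\varepsilon$ also satisfies (5), Lemmas 4.1 and 4.4(ii) give

$$|f_N(\eta)-f(\eta)|\le C\big(N^{-1}+\varepsilon^2\lambda(\varepsilon)\big).$$

Next, compare (9) with (18), using Lemma 4.1 and (17) with $X'=X_N^\eta$ and $\delta=\varepsilon+C/N$. This yields

$$\|\nabla f_N(\eta)-\nabla f(\eta)\|\le C\big(N^{-1}\log N+\varepsilon\lambda(\varepsilon)\big).$$

The error bounds now follow from (10), and consistency follows from Propositions 4.2 and 4.5. For the stated choice of $\varepsilon$, we have $(\Delta/\varepsilon)^p=\varepsilon$, and $\Delta$ is of order $M^{-1/2}$. □

The constants in Theorem 4.2 depend on the sensors only through $R_0$, $R_1$, and the total variations of the measures $\mu^{k,l}$. They therefore remain bounded along a family of smooth sensors whose edges become arbitrarily sharp. The constants in [1] depend on derivatives of the rates.

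## 5 Conclusions

The consistency theorem of [1] extends to locally bounded detection rates that are Lipschitz continuous in mean, provided that the rate is smoothed and stationarity is understood in Clarke's sense. For $M\ge N$ Monte Carlo nodes and a vanishing smoothing radius, $M\varepsilon/\log M\to\infty$ is the exact condition for consistency over this class. For the planar models of Assumption 4.2, the motion of the searchers restores differentiability. The original optimality function and Simpson's rule then apply, with error bounds that can guide the choice of $N$, $M$, and $\varepsilon$. We have not shown that the exponents in Theorem 4.2 are optimal.

## Appendix: Optimality Functions and Consistent Approximations

We use the definitions of [2, Section 3.3]. An *optimality function* for a minimization problem is a real-valued, nonpositive, upper semicontinuous function on the feasible set that vanishes at every local minimizer. Its zeros are called stationary points.

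The pairs $(P_{NM},\theta_{NM})$, indexed by $N\in\mathcal N$, are *consistent approximations* for $(P,\theta)$ if the following conditions hold.

(a) Every $\eta\in\mathbf H_c$ is the limit of points $\eta_N\in\mathbf H_{c,N}$ with $\limsup f_{NM}(\eta_N)\le f(\eta)$.

(b) If $\eta_N\in\mathbf H_{c,N}$ converges to $\eta$ along a subsequence, then $\eta\in\mathbf H_c$ and $\liminf f_{NM}(\eta_N)\ge f(\eta)$ along that subsequence.

(c) In the situation of (b), $\limsup\theta_{NM}(\eta_N)\le\theta(\eta)$.

Conditions (a) and (b) constitute epiconvergence.

## References

1. Foraker, J., Royset, J.O., Kaminer, I.: Search-trajectory optimization: Part I, formulation and theory. J. Optim. Theory Appl. **169** (2016)
2. Polak, E.: Optimization: Algorithms and Consistent Approximations. Springer, New York (1997)
3. Koopman, B.O.: Search and Screening. Operations Evaluation Group, Office of the Chief of Naval Operations (1946)
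4. Phelps, C., Gong, Q., Royset, J.O., Walton, C., Kaminer, I.: Consistent approximation of a nonlinear optimal control problem with uncertain parameters. Automatica **50**, 2987–2997 (2014)
5. Phelps, C., Royset, J.O., Gong, Q.: Optimal control of uncertain systems using sample average approximations. SIAM J. Control Optim. **54**, 1–29 (2016)
6. Scagliotti, A.: Optimal control of ensembles of dynamical systems. ESAIM Control Optim. Calc. Var. **29** (2023)
7. Melnikov, O., Milz, J.: Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems. arXiv:2407.18182 (2024)
8. Aronna, M.S., Machado, J.M., Sierra, O.: Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics. arXiv:2611.21831 (2026)
9. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
10. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
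11. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**, 149–167 (1995)
12. Peña-Ordieres, A., Luedtke, J.R., Wächter, A.: Solving chance-constrained problems via a smooth sample-based nonlinear approximation. SIAM J. Optim. **30**, 2221–2250 (2020)
13. Einmahl, U., Mason, D.M.: Uniform in bandwidth consistency of kernel-type function estimators. Ann. Stat. **33**, 1380–1403 (2005)
14. Beck, J., Chen, W.W.L.: Irregularities of Distribution. Cambridge University Press, Cambridge (1987)
15. Alexander, R.: Geometric methods in the study of irregularities of distribution. Combinatorica **10**, 115–136 (1990)
16. Novak, E.: Deterministic and Stochastic Error Bounds in Numerical Analysis. Lecture Notes in Mathematics, vol. 1349. Springer, Berlin (1988)
17. Córdoba, A.: The Kakeya maximal function and the spherical summation multipliers. Am. J. Math. **99**, 1–22 (1977)
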